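\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}[theorem]{Question}
\newcommand{\R}{\mathbb R}
\newcommand{\A}{\mathfrak A_n^d}
\newcommand{\un}{\mathcal U(n)}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\E}{\mathcal E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vol}{\operatorname{vol}}

\title{Random anti-commuting Hermitian tuples of any length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For every $d\ge2$ and every $n$, we find the distribution of the skew spectrum of $d$ pairwise anti-commuting Hermitian $n$-by-$n$ matrices, drawn from a unitarily invariant density with respect to Hausdorff measure. McCarthy and McCarthy did this for pairs of even size. However large $d$ is, almost every tuple splits into blocks of size at most $4$, with at most five of the matrices non-zero on each block. For the Gaussian weight and fixed $d$, we prove that the rescaled skew spectrum has a limiting distribution. The limit is explicit for $d=2,3,5$, and is carried by a sphere about the origin if and only if $d\ge5$. We also answer McCarthy and McCarthy's questions on the limiting distribution and Fekete points for pairs.
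\end{abstract}

\section{Introduction}

Much of random matrix theory starts from the formula for the joint density of the eigenvalues of one Hermitian matrix; see \cite{Me}. One can look for such a formula whenever several matrices are tied together by algebraic relations. For commuting Hermitian matrices it is known for tuples of every length (see Section \ref{secb}). For anti-commuting matrices, J.~E. McCarthy and H.~T. McCarthy \cite[Thm.~1.2]{MM} found it for pairs of even size, and asked what happens as the size grows. In this paper we find the density, and its Gaussian limit, for tuples of every length.

Let $\Sigma_n$ be the Hermitian $n$-by-$n$ matrices. For $d\ge2$ put
\[
\A=\{X\in\Sigma_n^d:\ X^rX^{r'}+X^{r'}X^r=0\text{ whenever }r\ne r'\}.
\]
As in \cite{MM}, we use the norm $\|X\|_F^2=\sum_r\tr (X^r)^2$, and $dX$ is Hausdorff measure on $\A$ of the real dimension of $\A$.

We first describe the building blocks. For $x\in\R^d$ let
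\[
S(x)=\{r:x^r\ne0\},\qquad s(x)=|S(x)|,\qquad m(x)=2^{\lfloor s(x)/2\rfloor}.
\]
For each $S\subseteq\{1,\dots,d\}$ fix anti-commuting Hermitian unitaries $\Gamma^S_r$, $r\in S$, of size $2^{\lfloor|S|/2\rfloor}$. For $|S|=1$ take the scalar $1$; for $|S|=3$ and $5$ one may take the Pauli and Dirac matrices. Let $B(x)$ be the tuple of size $m(x)$ whose $r$th entry is $x^r\Gamma_r^{S(x)}$ if $r\in S(x)$, and $0$ otherwise.

Let $G_S$ be the group of all sign changes of the coordinates in $S$ if $|S|$ is even, and the subgroup that changes an even number of signs if $|S|$ is odd. The orbit $O(x)=G_{S(x)}x$ has $m(x)^2$ points. For a list $\x=(x_1,\dots,x_N)$ write $B(\x)=\bigoplus_jB(x_j)$, and call $\sum_jm(x_j)$ the \emph{size} of $\x$. By Lemma \ref{lemc1}, each $X\in\A$ is unitarily equivalent to some $B(\x)$, and $X$ determines the orbits $O(x_j)$. We call this family of orbits the \emph{skew spectrum} of $X$. For generic pairs of even size, its points in the first quadrant form the skew spectrum of \cite{MM}.

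\begin{definition}
Let $\Omega_n$ be the set of lists $\x$ of size $n$, of any length $N$, whose orbits are disjoint and in which
\[
s(x_j)=2\quad(d=2),\qquad\qquad s(x_j)\in\{3,5\}\quad(d\ge3)
\]
for every $j$, except that for odd $n$ exactly one point has $s(x_j)=1$. On the part of $\Omega_n$ where $N$ and the sets $S(x_j)$ are prescribed, define
\[
d\lambda_n(\x)=\frac1{N!}\prod_{j=1}^N\frac{m(x_j)^{(s(x_j)-5)/2}}{2\pi}\,dx_j ,
\]
where $dx_j$ is Lebesgue measure on the coordinate space $\R^{S(x_j)}$.
\end{definition}

For a list with disjoint orbits, set
\begin{equation}\label{eqa1}
\Delta(\x)=\prod_{u\ne v}|u-v|^{1/(m(u)m(v))},
\end{equation}
where $(u,v)$ runs over ordered pairs of distinct points of $\bigcup_jO(x_j)$. Let $\vol\un$ be the volume of the unitary group in the Frobenius metric. Our main theorem is the following.

\begin{theorem}\label{thma1}
Let $d\ge2$ and $n\ge1$. The dimension of $\A$ is $n^2+\lfloor n/2\rfloor$ if $d=2$, and $n^2+2\lfloor n/2\rfloor$ for every $d\ge3$. Almost every element of $\A$ is unitarily equivalent to $B(\x)$ for some $\x\in\Omega_n$. For every unitarily invariant Borel function $f\ge0$,
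\begin{equation}\label{eqa2}
\int_{\A}f(X)\,dX=\vol\un\int_{\Omega_n}f(B(\x))\,\Delta(\x)\,d\lambda_n(\x).
\end{equation}
\end{theorem}

Suppose $X$ has a unitarily invariant density $w$. Order its blocks at random and choose each $x_j$ at random from its orbit. Then $\x$ has density $\vol\un\,w(B(\x))\Delta(\x)$ with respect to $\lambda_n$. If all the $x_j$ have the same support $S$, then
\begin{equation}\label{eqa3}
\Delta(\x)=\prod_j\prod_{g\in G_S\setminus\{1\}}|x_j-gx_j|\ \prod_{i<j}\prod_{g\in G_S}|x_i-gx_j|^2 .
\end{equation}
For $d=2$ and even $n$ this is the formula of \cite{MM}. For $d\ge4$ the supports are themselves random, and for $d\ge5$ so are the sizes of the blocks.

Now fix $d$, and let $X_n\in\A$ have density proportional to $e^{-\frac n2\|X\|_F^2}$. Almost sure statements will hold for any coupling of the $X_n$. If $X$ is equivalent to $B(\x)$ and has size $n$, define the probability measure
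\[
L_X=L_\x=\frac1n\sum_j\frac1{m(x_j)}\sum_{u\in O(x_j)}\delta_u .
\]
Its images under $u\mapsto u^r$ and $u\mapsto|u|^2$ are the eigenvalue distributions of $X^r$ and of $\sum_r(X^r)^2$. Let $\Lambda_k=\{x\in\R^d:s(x)\le k\}$, and put
\begin{equation}\label{eqa4}
k=2\quad(d=2),\qquad k=3\quad(d=3,4),\qquad k=5\quad(d\ge5).
\end{equation}
Let $\mu_d$ be the probability measure on $\Lambda_k$ that minimizes
\[
I(\nu)=\iint\Big(\log\frac1{|x-y|}+\frac{|x|^2+|y|^2}4\Big)\,d\nu(x)\,d\nu(y).
\]

\begin{theorem}\label{thma2}
For each $d\ge2$, the measures $L_{X_n}$ converge weakly to $\mu_d$ almost surely. For each Schwartz function $\phi$ there are $c,C>0$ such that
\[
\PP\Big(\Big|\int\phi\,d(L_{X_n}-\mu_d)\Big|\ge t\Big)\le e^{-cn^2t^2+Cn\log n}\qquad(t>0,\ n\ge4).
\]
If $d\ge5$, then $\mu_d$ is carried by the unit sphere. If $d\le4$, it gives no mass to any sphere about the origin. The measure $\mu_2$ is uniform on the disk of radius $\sqrt2$, the measure $\mu_3$ has density $\frac3{4\pi^2}(\frac43-|x|^2)^{-1/2}$ on $|x|^2<\frac43$, and $\mu_5$ is uniform on the unit sphere.
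\end{theorem}

When $d\ge5$, Theorem \ref{thma1} shows that the number of $4$-by-$4$ blocks of $X_n$ takes each of the values $0,\dots,\lfloor n/4\rfloor$ with positive probability. For large $n$ these blocks take over.

\begin{theorem}\label{thma3}
Fix $d\ge5$.
\begin{enumerate}
\item[(a)] Almost surely, $X_n$ has $o(n)$ blocks of size $2$.
\item[(b)] If $d\ge20$, there is $c>0$ such that for all large $n$, with probability at least $1-e^{-cn}$, the tuple $X_n$ has exactly $\lfloor n/4\rfloor$ blocks of size $4$.
\item[(c)] As $n\to\infty$ through multiples of $4$, the operator norm of $\sum_r(X_n^r)^2-I_n$ tends to $0$ almost surely.
\end{enumerate}
\end{theorem}

Theorem \ref{thma1} is proved in Sections \ref{secc} and \ref{secd}, and Theorems \ref{thma2} and \ref{thma3} in Sections \ref{sece} and \ref{secf}. In Section \ref{secg} we answer the four parts of \cite[Question 5.6]{MM}.

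\section{Commuting tuples and logarithmic energy}\label{secb}

For a commuting Hermitian $d$-tuple with a unitarily invariant weight, McCarthy \cite{Mc} proved that the density of the joint eigenvalues $x_j\in\R^d$ is proportional to the weight times $\prod_{i<j}|x_i-x_j|^2$. For the Gaussian weight he deduced convergence to the minimizer of $I$ on all of $\R^d$. This model had also been studied in physics; see Filev and O'Connor \cite{FO}. The minimizer is classical for $d=2$ \cite{ST}, and was determined rigorously for $d\ge3$ by Chafa\"i, Saff and Womersley \cite{CSW1,CSW2}.

\begin{theorem}\label{thmb1}
The minimizer of $I$ among all probability measures on $\R^d$ is uniform on the disk of radius $\sqrt2$ if $d=2$, has density $\frac3{4\pi^2}(\frac43-|x|^2)^{-1/2}$ on $|x|^2<\frac43$ if $d=3$, and is uniform on the unit sphere if $d\ge4$.
\end{theorem}

We have $\Lambda_k=\R^d$ exactly when $d=2,3,5$, so Theorem \ref{thmb1} identifies $\mu_d$ in these cases. For other $d$ our problem has no rotational symmetry, and Section \ref{sece} uses a different argument.

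We shall need some standard potential theory; see \cite[Ch.~4]{BHS} and \cite[Ch.~I]{ST}. From now on $c,C$ are positive constants that do not depend on $n$ and may change from line to line. For a compactly supported measure $\nu$ and $\delta>0$, write
\[
U^\nu(x)=\int\log\frac1{|x-y|}\,d\nu(y),\quad F_\nu(x)=2U^\nu(x)+\frac{|x|^2}2,\quad \ell_\delta(x)=-\frac12\log(|x|^2+\delta^2).
\]
If $\nu$ is signed with total mass $0$, the identity $-\log u=\int_0^\infty(e^{-au}-e^{-a})\,da/a$ gives
\begin{align}
D_\delta(\nu):=\iint\ell_\delta(x-y)\,d\nu\,d\nu
&=\frac12\int_0^\infty\frac{e^{-a\delta^2}}{(4\pi a)^{d/2}}\int_{\R^d}e^{-|\xi|^2/4a}|\hat\nu(\xi)|^2\,d\xi\,\frac{da}a\notag\\
&\ge c\int_{|\xi|\le1/\delta}\frac{|\hat\nu(\xi)|^2}{|\xi|^d}\,d\xi .\label{eqb1}
\end{align}
The inequality comes from keeping only $|\xi|^2/2\le a\le|\xi|^2$, and $c$ depends only on $d$.

\begin{lemma}\label{lemb2}
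Let $K\subseteq\R^d$ be closed and carry a probability measure with $I<\infty$. Then $I$ has a unique minimizer $\mu$ among probability measures on $K$, and $\mu$ has compact support. In the class of compactly supported probability measures on $K$ with $I<\infty$, it is characterized by the condition that $\int F_\mu\,d\nu\ge\int F_\mu\,d\mu$ for every $\nu$ in the class.
\end{lemma}

\begin{proof}
The kernel of $I$ is lower semicontinuous and tends to infinity with $|x|+|y|$, so a minimizer exists. Its support is compact, since otherwise conditioning on a large ball would lower $I$. The rest follows from
\[
I(\mu+t(\nu-\mu))=I(\mu)+t\int F_\mu\,d(\nu-\mu)+t^2\lim_{\delta\to0}D_\delta(\nu-\mu),\qquad 0\le t\le1,
\]
because \eqref{eqb1} makes the limit positive when $\nu\ne\mu$.
\end{proof}

\section{Generic elements of $\A$}\label{secc}

For pairs, the generic elements were found in \cite{MM} from Chen and Wang's description of the anti-commuting variety \cite{CW}. We use instead the known reduction of anti-commuting families to Clifford algebras; see for example \cite{KB}.

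\begin{lemma}\label{lemc1}
Up to unitary equivalence, the irreducible anti-commuting Hermitian $d$-tuples are the $B(x)$, $x\in\R^d$. Moreover $B(x)$ and $B(y)$ are equivalent if and only if $y\in O(x)$.
\end{lemma}

\begin{proof}
Each $(X^r)^2$ commutes with the whole tuple. So if $X$ is irreducible, then $(X^r)^2$ is a scalar $a_r^2$, with $a_r\ge0$. Let $S=\{r:a_r>0\}$ and $m=2^{\lfloor|S|/2\rfloor}$. The matrices $X^r/a_r$, $r\in S$, give an irreducible $*$-representation of the complex Clifford algebra on $|S|$ generators, and the other $X^r$ vanish. This algebra is $\mathbb M_m$ if $|S|$ is even and $\mathbb M_m\oplus\mathbb M_m$ if $|S|$ is odd \cite[Ch.~I]{LM}. In the odd case the product of all the generators acts by opposite scalars in the two irreducible representations. Hence every class arises from $(\Gamma^S_r)$ by a change of signs, and a change of signs preserves the class exactly when it lies in $G_S$.
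\end{proof}

Fix sets $\mathbf S=(S_1,\dots,S_N)$, put $s_j=|S_j|$ and $m_j=2^{\lfloor s_j/2\rfloor}$, and suppose $\sum m_j=n$. Let $\mathbb T^N\subseteq\un$ be the block diagonal unitaries that are scalar on each block. Define
\[
M_{\mathbf S}=\un/\mathbb T^N\times\{\x:S(x_j)=S_j\text{ for all }j\},\qquad \Psi([U],\x)=UB(\x)U^*.
\]
The map $\Psi$ is smooth. By Lemma \ref{lemc1}, the finitely many sets $\Psi(M_{\mathbf S})$ cover $\A$. Let $\mathfrak d$ be the dimension asserted in Theorem \ref{thma1}, and call a tuple \emph{generic} if it is equivalent to $B(\x)$ with $\x\in\Omega_n$.

\begin{proposition}\label{propc2}
The non-generic elements of $\A$ have $\mathfrak d$-dimensional Hausdorff measure zero.
\end{proposition}

\begin{proof}
We have $\dim M_{\mathbf S}=n^2+\sum_j(s_j-1)=n^2+n-\sum_j(m_j-s_j+1)$. The terms of the last sum are
\[
\begin{array}{c|cccccccc}
s&0&1&2&3&4&5&6&7\\\hline
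2^{\lfloor s/2\rfloor}-s+1&2&1&1&0&1&0&3&2
\end{array}
\]
and they are positive for all larger $s$. If $n$ is odd, some block has size $1$, and so has $s_j\le1$. Thus for $d\ge3$ we get $\dim M_{\mathbf S}\le\mathfrak d$, with equality exactly for the supports allowed in $\Omega_n$. For $d=2$ the same conclusion follows from
\[
\dim M_{\mathbf S}=n^2+\frac n2-\sum_j\Big(\frac{m_j}2-s_j+1\Big),
\]
where the terms are $\frac32,\frac12,0$ for $s_j=0,1,2$. Finally, the lists in which two orbits meet form a null subset of $M_{\mathbf S}$, so their image is null too.
\end{proof}

\section{The density of the skew spectrum}\label{secd}

As in \cite{Mc,MM}, we compute the Jacobian of $\Psi$; a general framework for such Weyl integration formulas is given in \cite{Mag}. The next lemma handles every pair of blocks at once, whatever their sizes and supports.

\begin{lemma}\label{lemd1}
For $x,y\in\R^d$, consider the operator
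\[
\Phi_{x,y}(A)=(|x|^2+|y|^2)A-2\sum_rB(x)^rA\,B(y)^r
\]
on complex $m(x)$-by-$m(y)$ matrices. The normalized counting measure of its eigenvalues is the law of $|u-v|^2$, where $u$ and $v$ are independent and uniform in $O(x)$ and $O(y)$.
\end{lemma}

\begin{proof}
Let $S=S(x)$, $S'=S(y)$ and $R=S\cap S'$. The maps $P_r(A)=\Gamma_r^SA\Gamma_r^{S'}$, $r\in R$, are commuting self-adjoint involutions. Let $\epsilon\in\{\pm1\}^R$ be a joint eigenvalue, chosen at random according to multiplicity. The corresponding eigenvalue of $\Phi_{x,y}$ is
\[
|x|^2+|y|^2-2\sum_{r\in R}\epsilon_rx^ry^r .
\]
This equals $|gx-hy|^2$ if $\epsilon_r=g_rh_r$ for $r\in R$. So it suffices to show that $\epsilon$ has the law of $(g_rh_r)_{r\in R}$, where $g\in G_S$ and $h\in G_{S'}$ are independent and uniform. We compare Fourier coefficients.

For $J\subseteq R$, let $\Gamma^S_J$ be the product of the $\Gamma_r^S$, $r\in J$, in increasing order. The product of the $P_r$, $r\in J$, sends $A$ to $\Gamma_J^SA(\Gamma_J^{S'})^*$. Taking its trace gives
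\[
\mathbb E\prod_{r\in J}\epsilon_r=\frac{\tr\Gamma_J^S}{m(x)}\cdot\frac{\overline{\tr\Gamma_J^{S'}}}{m(y)} .
\]
If $J$ is empty, or if $J=S$ and $|S|$ is odd, then $\Gamma_J^S$ is a unimodular scalar. Otherwise it has trace zero, because it anti-commutes with some $\Gamma_r^S$: take $r\in J$ if $|J|$ is even, and $r\in S\setminus J$ if $|J|$ is odd. So the coefficient is $1$ if $J$ is empty or if $J=S=S'$ has odd cardinality, and it is $0$ otherwise.

The character $g\mapsto\prod_{r\in J}g_r$ is trivial on $G_S$ exactly when $J$ is empty, or $J=S$ and $|S|$ is odd. Hence $\mathbb E\prod_{r\in J}g_rh_r$ takes the same values.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thma1}]
Give $\un/\mathbb T^N$ the quotient metric. Its volume is $\vol\un/\prod_j(2\pi\sqrt{m_j})$. Let $\x\in\Omega_n$ and $Y=B(\x)$. By unitary invariance it is enough to find the Jacobian of $\Psi$ at $([I_n],\x)$. A tangent vector there consists of a skew-Hermitian matrix $A$ orthogonal to the Lie algebra of $\mathbb T^N$, together with vectors $h_j\in\R^{S_j}$. Its image is the tuple
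\[
[A,Y^r]+\dot Y^r,\qquad\text{where }\dot Y^r=\bigoplus_jh_j^r\Gamma_r^{S_j},
\]
and summands with $r\notin S_j$ are zero. The two terms are orthogonal, since $\tr([A,Y^r]\dot Y^r)=\tr(A[Y^r,\dot Y^r])=0$. As $\|\dot Y\|_F^2=\sum m_j|h_j|^2$, the variables $h_j$ contribute the factor $\prod_jm_j^{s_j/2}$ to the Jacobian.

For the other variables, $\sum_r\|[A,Y^r]\|_F^2=\langle\Phi A,A\rangle$, where $\Phi A=\sum_r[Y^r,[Y^r,A]]$. The operator $\Phi$ has the same eigenvalues on the skew-Hermitian matrices as on their complexification $\mathbb M_n$, where it acts on the $(i,j)$ block as $\Phi_{x_i,x_j}$. By Lemma \ref{lemd1}, this block operator is invertible if $i\ne j$ and has a one-dimensional kernel if $i=j$. So the kernel of $\Phi$ is the Lie algebra of $\mathbb T^N$. The block has dimension $m_im_j$, while $O(x_i)\times O(x_j)$ has $m_i^2m_j^2$ elements. Therefore the product of the non-zero eigenvalues of $\Phi_{x_i,x_j}$ is
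\[
\prod_{u\in O(x_i),\ v\in O(x_j),\ u\ne v}|u-v|^{2/(m_im_j)} .
\]
Multiplying over all $(i,j)$ gives $\Delta(\x)^2$. So the Jacobian is $\Delta(\x)\prod_jm_j^{s_j/2}$. It is positive, which together with Proposition \ref{propc2} proves that $\dim\A=\mathfrak d$.

A generic tuple has exactly $N!\prod_jm_j^2$ preimages in the disjoint union of the $M_{\mathbf S}$. Indeed, one chooses an order for the blocks and a point in each orbit, and Schur's lemma then determines $[U]$. The area formula now gives \eqref{eqa2}, because $m^{s/2}/(2\pi\sqrt m\,m^2)=m^{(s-5)/2}/(2\pi)$.
\end{proof}

\section{The equilibrium measure}\label{sece}

Write $\mu=\mu_d$ and $\Lambda=\Lambda_k$, with $k$ as in \eqref{eqa4}, and put
\[
\kappa=\int F_\mu\,d\mu,\qquad\zeta=F_\mu-\kappa .
\]
By uniqueness, $\mu$ and $\zeta$ are invariant under signed permutations of the coordinates. Since $I(\mu)<\infty$, the measure $\mu$ has no atoms. If $E\subseteq\R^d$ is a subspace of dimension $e\ge2$, with orthogonal projection $\Pi_E$, then the Laplacian in $x$ along $E$ satisfies
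\begin{equation}\label{eqe1}
\nabla_E^2\log|x-y|=\frac e{|x-y|^2}-\frac{2|\Pi_E(x-y)|^2}{|x-y|^4}\ge\frac{e-2}{|x-y|^2}.
\end{equation}
In particular $\log|\cdot-y|$ is subharmonic on every translate of $E$.

\begin{lemma}\label{leme1}
We have $\zeta\ge0$ on $\Lambda$, and $\zeta=0$ on the support of $\mu$. If $\zeta(x)=0$ and $x+E\subseteq\Lambda$, where $e=\dim E\ge2$, then
\begin{equation}\label{eqe2}
\int\nabla_E^2\log|x-y|\,d\mu(y)\le\frac e2 .
\end{equation}
\end{lemma}

\begin{proof}
Given $x\in\Lambda$, let $\nu$ be uniform on the ball of radius $\delta$ about $x$ in a coordinate $k$-space containing $x$. Lemma \ref{lemb2} and subharmonicity give $0\le\int\zeta\,d\nu\le\zeta(x)+\delta^2/2$. So $\zeta\ge0$ on $\Lambda$. As $\int\zeta\,d\mu=0$ and $\zeta$ is lower semicontinuous, $\zeta$ vanishes on the support of $\mu$.

For the last claim, let $M_\delta(y)$ be the mean of $\log|x+\delta\theta-y|-\log|x-y|$ over unit vectors $\theta\in E$. Then $M_\delta\ge0$, and $2e\delta^{-2}M_\delta(y)\to\nabla_E^2\log|x-y|$ for $y\ne x$. Averaging the inequality $\zeta(x+\delta\theta)\ge\zeta(x)$ gives $\int M_\delta\,d\mu\le\delta^2/4$. Now apply Fatou's lemma.
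\end{proof}

\begin{lemma}\label{leme2}
If $d\ge3$, then $\mu$ gives no mass to any two-dimensional sphere. For every $d\ge2$, the function $\zeta$ is continuous on $\R^d$, and for all $\delta>0$,
\begin{equation}\label{eqe3}
0\le U^\mu-\ell_\delta*\mu\le C\delta,\qquad \tfrac14|x|^2-C\le\zeta(x)\le\tfrac12|x|^2+C .
\end{equation}
\end{lemma}

\begin{proof}
Let $d\ge3$. Take $E$ to be a coordinate $k$-space in \eqref{eqe1} and \eqref{eqe2}. This gives $\int|x-y|^{-2}d\mu(y)\le\frac k{2(k-2)}\le\frac32$ on the support of $\mu$. If $x\in\R^d$ and $x'$ is a nearest point of the support, then $|x'-y|\le2|x-y|$ for $y$ in the support. So the integral is at most $6$ everywhere.

A two-dimensional sphere $K$ can be cut into $O(h^{-2})$ pieces of diameter at most $h$. By the Cauchy--Schwarz inequality,
\[
\mu(K)^2\le Ch^{-2}(\mu\times\mu)\{|x-y|\le h\}\le C\iint_{|x-y|\le h}\frac{d\mu\,d\mu}{|x-y|^2},
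\]
and the right side tends to $0$ with $h$.

Thus $\int|x-y|^{-1}d\mu(y)$ is bounded for $d\ge3$. It is bounded for $d=2$ by Theorem \ref{thmb1}. Since $0\le-\log|x|-\ell_\delta(x)\le\delta/|x|$, the first estimate in \eqref{eqe3} follows. It shows that $U^\mu$ is continuous, and the second estimate then holds because $\mu$ has compact support.
\end{proof}

The next proof sweeps a point mass onto a three-dimensional sphere by hyperbolic harmonic measure.

\begin{proposition}\label{prope3}
Let $d\ge5$ and $K=\{x\in\Lambda:|x|=1\}$. Then $\mu(K)=1$, and $\zeta>0$ on $\Lambda\setminus K$.
\end{proposition}

\begin{proof}
Let $\omega$ minimize $I$ on $K$, and put $\kappa'=\int F_\omega\,d\omega$. By Lemma \ref{lemb2}, it suffices to show that $F_\omega\ge\kappa'$ on $\Lambda$, with strict inequality off $K$.

Let $x\in\Lambda$ with $|x|<1$. Choose a four-dimensional subspace $V$ with $x\in V\subseteq\Lambda$. Let $\sigma$ be the uniform probability measure on the unit sphere of $V$, and set
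\[
h(y)=\int\log|\theta-y|^2\,d\sigma(\theta).
\]
The angle $\varphi$ between $\theta$ and a fixed direction in $V$ has density $(1-\cos2\varphi)/\pi$ on $[0,\pi]$. Integrating the series $\log(1-2a\cos\varphi+a^2)=-2\sum_{j\ge1}a^j\cos(j\varphi)/j$, we find that $h(y)=|y|^2/2$ for $y\in V$ with $|y|\le1$. For any unit vector $y\in\R^d$, the symmetry $\theta\mapsto-\theta$ gives
\[
h(y)=\log2+\frac12\int\log\big(1-(\theta\cdot y)^2\big)\,d\sigma(\theta).
\]
This is a strictly decreasing function of $|\Pi_Vy|$. So $h(y)\ge\frac12$ for unit vectors $y$, with equality only if $y\in V$.

For a unit vector $\theta$, let
\[
T\theta=x-(1-|x|^2)\frac{\theta-x}{|\theta-x|^2}
\]
be the other end of the chord from $\theta$ through $x$. This is a smooth involution of the unit sphere of $\R^d$, and it preserves the unit sphere of $V$. The distance formula for an inversion gives, for unit vectors $\theta$ and $y$,
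\[
|T\theta-y|=\frac{(1-|x|^2)\,|\theta-Ty|}{|\theta-x|\,|Ty-x|}=\frac{|\theta-Ty|\,|x-y|}{|\theta-x|}.
\]
Take logarithms, integrate against $d\sigma(\theta)\,d\omega(y)$, and use $h(x)=|x|^2/2$. The result is
\[
F_\omega(x)=\int F_\omega\,d(T_*\sigma)+\int\Big(h(Ty)-\frac12\Big)\,d\omega(y).
\]
The measure $T_*\sigma$ lives on $K$ and has finite energy, so the first term is at least $\kappa'$. The second is positive, because $\omega$ is invariant under signed permutations and so is not carried by $V$. Hence $F_\omega(x)>\kappa'$.

If $x\in\Lambda$ and $|x|>1$, put $x^*=x/|x|^2$. Then $|x-y|=|x|\,|x^*-y|$ for $y\in K$, so
\[
F_\omega(x)-F_\omega(x^*)=\tfrac12(|x|^2-|x|^{-2})-\log|x|^2>0 .
\]
Finally, let $x\in K$ and $0<a<1$. Then $|ax-y|^2\ge a|x-y|^2$ for $y\in K$, so $F_\omega(x)\ge F_\omega(ax)+\log a\ge\kappa'+\log a$. Let $a\to1$.
\end{proof}

\begin{proposition}\label{prope4}
If $d\ge20$, then $\inf_{\Lambda_3}\zeta>0$.
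\end{proposition}

\begin{proof}
Otherwise Lemma \ref{leme2} gives a point $\theta\in\R^S$, with $|S|=3$, at which $\zeta(\theta)=0$. By Proposition \ref{prope3}, $|\theta|=1$. We may apply \eqref{eqe2} at $\theta$ to the plane $\theta^\perp\cap\R^S$, and to each plane $\R^{\{r,r'\}}$ with $r,r'\notin S$. Add these inequalities, giving the first weight $1$ and the others weight $1/(d-4)$. With these weights the projections add up to $\Pi_{\theta^\perp}$, and the dimensions to $d-1$. Writing $t=\theta\cdot y$, and using $|y|=1$, we get
\[
\int\Big(\frac{d-1}{2(1-t)}-\frac{1-t^2}{2(1-t)^2}\Big)d\mu\le\frac{d-1}2,
\qquad\text{that is,}\qquad
\int\frac{d\mu}{1-t}\le1+\frac1{d-3}.
\]
The law of $t$ is symmetric, so $\int t^2(1-t^2)^{-1}d\mu\le1/(d-3)$. Also $\int t^2d\mu=1/d$, by the symmetry of $\mu$. The Cauchy--Schwarz inequality gives
\[
\frac1{d^2}\le\int\frac{t^2}{1-t^2}\,d\mu\int(t^2-t^4)\,d\mu\le\frac1{d-3}\Big(\frac1d-\int t^4d\mu\Big),
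\]
and therefore $d\int t^4d\mu\le3/d$.

On the other hand, put $\alpha=\sum_r(\theta^r)^4$ and $\beta=\int\sum_r(y^r)^4d\mu$. These satisfy $\alpha\ge\frac13$ and $\beta\ge\frac15$, since $s(\theta)\le3$ and $s(y)\le5$. By the symmetry of $\mu$,
\[
d\int t^4d\mu=\alpha\beta+\frac{3(1-\alpha)(1-\beta)}{d-1}.
\]
The right side is non-decreasing in both variables when $\alpha,\beta\ge3/(d+2)$. So it is at least
\[
\frac1{15}+\frac8{5(d-1)}=\frac3d+\frac{d^2-22d+45}{15d(d-1)} .
\]
For $d\ge20$ this exceeds $3/d$, a contradiction.
\end{proof}

\section{The limiting distribution}\label{secf}

We follow the energy method of \cite{BG,Jo}, in a quantitative form like that of \cite{CHM}. Here it must allow for a random number of particles, of several kinds. Assume $n\ge4$. For a list $\x$ of any size, put
\[
\rho(\x)=\Delta(\x)\exp\Big(-\frac n2\sum_jm(x_j)|x_j|^2\Big).
\]
By Theorem \ref{thma1}, the list associated with $X_n$ has law $\mathcal Z_n^{-1}\rho\,d\lambda_n$, where $\mathcal Z_n$ is the normalizing constant. By \eqref{eqa1}, on $\Omega_n$ we have $\rho=e^{-n^2H}$, where
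\[
H(\x)=\iint_{u\ne v}\log\frac1{|u-v|}\,dL_\x\,dL_\x+\frac12\int|u|^2\,dL_\x .
\]
We measure the distance from equilibrium by
\[
\E(\x)=\int\zeta\,dL_\x+D_{1/n}(L_\x-\mu).
\]
Both terms are non-negative, since $L_\x$ is carried by $\Lambda$. If $\phi$ is a Schwartz function, then Fourier inversion, the Cauchy--Schwarz inequality on $|\xi|\le n$, and \eqref{eqb1} give
\begin{equation}\label{eqf1}
\Big|\int\phi\,d(L_\x-\mu)\Big|\le C_\phi\Big(\sqrt{\E(\x)}+\frac1n\Big).
\end{equation}
So $L_\x\to\mu$ weakly along any sequence with $n\to\infty$ and $\E(\x)\to0$.

We need a smoothing of $\mu$ that stays in $\Lambda$. Let $0<\delta\le1$. Choose $y$ with law $\mu$, then $S$ uniformly among the $k$-element sets containing $S(y)$, and then $b$ uniformly in the unit ball of $\R^S$. Let $\mu^\delta$ be the law of $x=y+\delta b$. It is invariant under sign changes, and has density at most $C\delta^{-k}$ on each coordinate $k$-space. Moreover
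\begin{equation}\label{eqf2}
U^{\mu^\delta}\le U^\mu,\qquad
\int|x|^2d\mu^\delta\le\int|x|^2d\mu+\delta^2,\qquad
\int\log\Delta(x)\,d\mu^\delta\ge-C\log\frac2\delta ,
\end{equation}
where $\Delta(x)$ refers to the list with one entry. The first inequality is subharmonicity, and the second holds because $b$ has mean zero. For the third, each factor $|x-gx|$ in \eqref{eqa3} is at least $2\min_{r\in S}|x^r|$, and given $y$ and $S$, each of these coordinates has density at most $C/\delta$.

\begin{lemma}\label{lemf1}
For all $\x\in\Omega_n$ and $t>0$,
\begin{gather}
H(\x)\ge I(\mu)+\E(\x)-\frac{C\log n}n,\qquad\inf_{\Omega_n}H\le I(\mu)+\frac{C\log n}n,\label{eqf3}\\
\PP(\E\ge t)\le e^{-n^2t/2+Cn\log n}.\label{eqf4}
\end{gather}
\end{lemma}

\begin{proof}
Take $\delta=1/n$ and write $L=L_\x$. The squares of the masses of the atoms of $L$ add up to $N/n^2\le1/n$. So by \eqref{eqe3},
\begin{align*}
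\iint_{u\ne v}\log\frac1{|u-v|}\,dL\,dL
&\ge\iint\ell_\delta(u-v)\,dL\,dL-\frac{\log n}n\\
&\ge D_\delta(L-\mu)+2\int U^\mu dL-\int U^\mu d\mu-\frac{C\log n}n .
\end{align*}
Since $\kappa-\int U^\mu d\mu=I(\mu)$, this proves the first inequality.

Next we build a trial probability measure $Q$ on $\Omega_n$. Let $m=2^{\lfloor k/2\rfloor}$, and choose $\lfloor n/m\rfloor$ independent points with law $\mu^\delta$. Complete them to a list in $\Omega_n$ with at most two more independent points, each uniform in the unit ball of a fixed coordinate line or $3$-space. All these laws are invariant under sign changes, so a uniformly chosen point of $O(x_j)$ has the same law as $x_j$. Therefore, with $m_j=m(x_j)$,
\[
\mathbb E_QH=\sum_{i\ne j}\frac{m_im_j}{n^2}\,\mathbb E_Q\log\frac1{|x_i-x_j|}
-\frac1{n^2}\sum_j\mathbb E_Q\log\Delta(x_j)+\sum_j\frac{m_j}{2n}\,\mathbb E_Q|x_j|^2 .
\]
For two points of law $\mu^\delta$, the expectation in the first sum is
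\[
\int U^{\mu^\delta}d\mu^\delta\le\int U^\mu d\mu^\delta=\int U^{\mu^\delta}d\mu\le\int U^\mu d\mu .
\]
The laws of the extra points have potentials that are bounded above, so these points contribute at most $C/n$. With \eqref{eqf2} we get $\mathbb E_QH\le I(\mu)+C(\log n)/n$, which proves the second inequality.

The density of $Q$ with respect to $\lambda_n$ is at most $N!\,(Cn^k)^N\le e^{Cn\log n}$. By Jensen's inequality,
\[
\mathcal Z_n\ge e^{-Cn\log n}\,\mathbb E_Qe^{-n^2H}\ge e^{-n^2I(\mu)-Cn\log n}.
\]
Where $\E\ge t$ we have $n^2\E\ge n^2t/2+\sum_j\zeta(x_j)$. Hence
\[
\PP(\E\ge t)\le e^{-n^2t/2+Cn\log n}\int_{\Omega_n}e^{-\sum_j\zeta(x_j)}\,d\lambda_n .
\]
By \eqref{eqe3}, the last integral is at most $\sum_NC^N/N!=e^C$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thma2}]
The probability estimate follows from \eqref{eqf1} and \eqref{eqf4}. By \eqref{eqf4} and the Borel--Cantelli lemma, $\E\to0$ almost surely, and so $L_{X_n}\to\mu$. The explicit formulas come from Theorem \ref{thmb1}, and they settle the claim about spheres for $d=2$. For $d=3,4$, a sphere about the origin meets $\Lambda_3$ in finitely many two-dimensional spheres, so Lemma \ref{leme2} applies. For $d\ge5$ use Proposition \ref{prope3}.
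\end{proof}

To control individual blocks we adapt the argument used for the largest eigenvalue in \cite{BDG}, where one particle is resampled with the others fixed. We resample a sublist of size $4$. Such a sublist is either one point with $s=5$ or two points with $s=3$, so the number of blocks may change.

\begin{lemma}\label{lemf2}
Let $d\ge5$ and $\varepsilon>0$. Call $\z\in\Omega_4$ \emph{bad} if $\zeta\ge\varepsilon$ at one of its points. There is $c>0$ such that, for all large $n$, the list associated with $X_n$ has a bad sublist with probability at most $e^{-cn}$.
\end{lemma}

\begin{proof}
For $\y\in\Omega_{n-4}$, put $L'=\frac{n-4}nL_\y$ and $F_\y=F_{L'}$. If $\z\in\Omega_4$ and the combined list has disjoint orbits, then \eqref{eqa1} gives
\[
\rho(\y,\z)=\rho(\y)W_\y(\z),\qquad W_\y(\z)=\Delta(\z)\exp\Big(-4n\int F_\y\,dL_\z\Big).
\]
Let $\eta=\varepsilon/16$, and fix $\delta\in(0,1]$ with $\delta^2\le\eta$. Call $\y$ \emph{regular} if
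\begin{equation}\label{eqf5}
F_\y\ge\kappa-\eta+\tfrac12\zeta\ \text{ on }\Lambda,\qquad\text{and}\qquad\int F_\y\,d\mu^\delta\le\kappa+\eta .
\end{equation}

We claim that there is $t>0$ such that, if $n$ is large and $\E(\x)\le t$, then deleting any sublist of size $4$ from $\x$ leaves a regular list $\y$. It is enough to show that \eqref{eqf5} eventually holds along any sequence with $n\to\infty$ and $\E(\x)\to0$. Along such a sequence $L'\to\mu$ weakly, and the second moments of $L'$ are bounded, by \eqref{eqe3}. Therefore
\[
F_\y(u)\ge\tfrac12|u|^2-2\log(1+|u|)-C .
\]
By \eqref{eqe3}, this gives the first condition outside a fixed ball. Inside the ball, for each $h>0$ we have $U^{L'}\ge\ell_h*L'$, and $\ell_h*L'$ converges uniformly to $\ell_h*\mu\ge U^\mu-Ch$. Taking $h$ small, we eventually get $F_\y\ge\kappa+\zeta-\eta$ on the ball, which is enough as $\zeta\ge0$ on $\Lambda$. For the second condition, $U^{\mu^\delta}$ is continuous and of logarithmic growth, so $\int U^{L'}d\mu^\delta=\int U^{\mu^\delta}dL'\to\int U^{\mu^\delta}d\mu$. By \eqref{eqf2}, the limit of $\int F_\y\,d\mu^\delta$ is at most $\kappa+\delta^2/2$. This proves the claim.

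Let $\y$ be regular. A bad $\z$ has $\int\zeta\,dL_\z\ge\varepsilon/2$, so
\[
\int_{\rm bad}W_\y\,d\lambda_4\le e^{-4n(\kappa-\eta)-(n-1)\varepsilon}\int_{\Omega_4}\Delta(\z)\,e^{-2\int\zeta\,dL_\z}\,d\lambda_4 .
\]
The last integral is finite by \eqref{eqe3}. For a lower bound, keep only the lists with one point. Jensen's inequality and \eqref{eqf2} give
\[
\int_{\Omega_4}W_\y\,d\lambda_4\ge c\int W_\y(z)\,d\mu^\delta(z)\ge c\,e^{-4n(\kappa+\eta)} .
\]
So the ratio of the integral over bad lists to the integral over $\Omega_4$ is at most $Ce^{-n\varepsilon/2}$.

Because $\frac1{N!}\binom Nj=\frac1{j!\,(N-j)!}$, every Borel function $f(\y,\z)\ge0$ that is symmetric in each list satisfies
\[
\int_{\Omega_n}\sum_{\z\subseteq\x}f(\x\setminus\z,\z)\,d\lambda_n(\x)=\int_{\Omega_{n-4}}\int_{\Omega_4}f(\y,\z)\,d\lambda_4(\z)\,d\lambda_{n-4}(\y).
\]
The sum is over sublists of size $4$, of which there are at most $n^2$. Using this identity twice, we get
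\begin{align*}
\PP(\E\le t\text{ and some sublist is bad})
&\le\frac1{\mathcal Z_n}\int_{\rm regular}\rho(\y)\int_{\rm bad}W_\y\,d\lambda_4\,d\lambda_{n-4}\\
&\le\frac{Ce^{-n\varepsilon/2}}{\mathcal Z_n}\iint\rho(\y,\z)\,d\lambda_4\,d\lambda_{n-4}\ \le\ Cn^2e^{-n\varepsilon/2}.
\end{align*}
Together with \eqref{eqf4}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thma3}]
(a) The number of blocks of size $2$ is at most $\frac n2L_{X_n}(\Lambda_3)$. The set $\Lambda_3$ is closed, and $\mu(\Lambda_3)=0$ by Proposition \ref{prope3} and Lemma \ref{leme2}. So $L_{X_n}(\Lambda_3)\to0$ almost surely, by Theorem \ref{thma2}.

(b) By Proposition \ref{prope4}, we may take $\varepsilon=\inf_{\Lambda_3}\zeta$ in Lemma \ref{lemf2}. Then any two blocks of size $2$ form a bad sublist. So with probability at least $1-e^{-cn}$ there is at most one such block. There is also at most one block of size $1$.

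(c) Given $a>0$, Lemma \ref{leme2} and Proposition \ref{prope3} provide $\varepsilon>0$ such that $x\in\Lambda$ and $\zeta(x)<\varepsilon$ imply $\big||x|^2-1\big|<a$. If $4$ divides $n$, then the number of blocks of size $2$ is even and every block belongs to a sublist of size $4$. By Lemma \ref{lemf2} and the Borel--Cantelli lemma, almost surely all the $x_j$ satisfy $\zeta(x_j)<\varepsilon$ once $n$ is large. The eigenvalues of $\sum_r(X_n^r)^2$ are the numbers $|x_j|^2$.
\end{proof}

\section{Fekete points for pairs}\label{secg}

We return to the setting of \cite[Section 5]{MM}. Let $d=2$ and $n=2p$, and give a pair $Z$ the weight $e^{-\gamma\|Z\|_F^2}$, where $\gamma>0$ is fixed. Represent the skew spectrum by its points $z_1,\dots,z_p$ in the open first quadrant. Their density is proportional to $\Delta(\z)e^{-2\gamma\sum|z_j|^2}$. It vanishes on the boundary and at infinity, so it attains its maximum. The Fekete sets of \cite{MM} are the maximizers divided by $\sqrt p$.

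\begin{theorem}\label{thmg1}
Every maximizer satisfies $|z_j|^2\le(8p-3)/(4\gamma)$ for all $j$. As $p\to\infty$, the measures $\frac1p\sum_j\delta_{z_j/\sqrt p}$ converge weakly to normalized area measure on the quarter disk of radius $\sqrt{2/\gamma}$. This holds for every sequence of maximizers, and it holds almost surely and in expectation for the random skew spectrum.
\end{theorem}

\begin{proof}
The pair $\sqrt{\gamma/p}\,Z$ has the law of $X_n$. So the random case follows from Theorem \ref{thma2}, by folding the plane onto the first quadrant and using bounded convergence. After the same scaling, a maximizer minimizes $H$. By \eqref{eqf3} it has $\E\le C(\log n)/n$, and convergence follows from \eqref{eqf1}.

For the bound, identify $\R^2$ with $\mathbb C$, and fix the points $z_2,\dots,z_p$ of a maximizer. By \eqref{eqa3} and symmetry, $z_1$ maximizes $g(z)e^{-2\gamma|z|^2}$ over all $z=x+iy\in\mathbb C$, where
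\[
g(z)=|xy|\,|z|\,|P(z)|^2,\qquad P(z)=\prod_{j\ge2}(z^2-z_j^2)(z^2-\bar z_j^2).
\]
Let $R^2=(8p-3)/(4\gamma)$. The polynomial $q(z)=z(z^4-R^4)P(z)^2/(4R^2)$ has degree $8p-3$. The identity
\[
|z^4-R^4|^2=(|z|^4-R^4)^2+16R^4x^2y^2
\]
shows that $g\le|q|$, with equality on the circle $|z|=R$. The maximum principle, applied to $q(z)/z^{8p-3}$ outside this circle, gives
\[
g(z)\le(|z|/R)^{8p-3}\max_{|u|=R}g(u)\qquad(|z|\ge R).
\]
Since $r^{8p-3}e^{-2\gamma r^2}$ is strictly decreasing for $r\ge R$, we must have $|z_1|\le R$. The same argument applies to each $z_j$.
\end{proof}

So parts 1--3 of \cite[Question 5.6]{MM} have positive answers, provided the skew spectrum in part 3 is divided by $\sqrt p$, as it is in the other parts. The quarter disk proposed in part 4 is also correct, but its radius depends on the normalization, because $\|Z\|_F^2=2\sum|z_j|^2$. The function $\tau$ minimized in \cite{MM} contains the term $\frac12\sum|z_j|^2$. This corresponds to $\gamma=\frac14$ and gives the proposed radius $\sqrt8$. The weight $e^{-\frac12\|Z\|_F^2}$ gives radius $2$.

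We have no formula for $\mu_d$ when $d=4$ or $d\ge6$, and we do not claim that the bound $20$ in Theorem \ref{thma3}(b) is sharp.

\begin{question}
\begin{enumerate}
\item Can $\mu_d$ be found explicitly for $d=4$ or $d\ge6$?
\item For $5\le d\le19$, what is the typical number of $2$-by-$2$ blocks of $X_n$?
\end{enumerate}
\end{question}

\begin{thebibliography}{99}

\bibitem{BDG} G. Ben Arous, A. Dembo and A. Guionnet. Aging of spherical spin glasses. \emph{Probab. Theory Related Fields}, 120:1--67, 2001.

\bibitem{BG} G. Ben Arous and A. Guionnet. Large deviations for Wigner's law and Voiculescu's non-commutative entropy. \emph{Probab. Theory Related Fields}, 108:517--542, 1997.

\bibitem{BHS} S. V. Borodachov, D. P. Hardin and E. B. Saff. \emph{Discrete energy on rectifiable sets}. Springer, 2019.

\bibitem{CHM} D. Chafa\"i, A. Hardy and M. Ma\"ida. Concentration for Coulomb gases and Coulomb transport inequalities. \emph{J. Funct. Anal.}, 275:1447--1483, 2018.

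\bibitem{CSW1} D. Chafa\"i, E. B. Saff and R. S. Womersley. On the solution of a Riesz equilibrium problem and integral identities for special functions. \emph{J. Math. Anal. Appl.}, 515:126367, 2022.

\bibitem{CSW2} D. Chafa\"i, E. B. Saff and R. S. Womersley. Threshold condensation to singular support for a Riesz equilibrium problem. \emph{Anal. Math. Phys.}, 13:19, 2023.

\bibitem{CW} X. Chen and W. Wang. Anti-commuting varieties. \emph{Trans. Amer. Math. Soc.}, 373:1597--1617, 2020.

\bibitem{FO} V. G. Filev and D. O'Connor. On the phase structure of commuting matrix models. arXiv:1402.2476, 2014.

\bibitem{Jo} K. Johansson. On fluctuations of eigenvalues of random Hermitian matrices. \emph{Duke Math. J.}, 91:151--204, 1998.

\bibitem{KB} Y. Kumbasar and A. H. Bilge. Canonical forms for families of anti-commuting diagonalizable linear operators. arXiv:1101.3961, 2011.

\bibitem{LM} H. B. Lawson and M.-L. Michelsohn. \emph{Spin geometry}. Princeton University Press, 1989.

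\bibitem{Mag} F. Magata. A general Weyl-type integration formula for isometric group actions. arXiv:0901.2515, 2009.

\bibitem{Mc} J. E. McCarthy. Random commuting matrices. arXiv:2305.20029, 2023.

\bibitem{MM} J. E. McCarthy and H. T. McCarthy. Random anti-commuting Hermitian matrices. arXiv:2312.14330, 2023.

\bibitem{Me} M. L. Mehta. \emph{Random matrices}. Elsevier/Academic Press, third edition, 2004.

\bibitem{ST} E. B. Saff and V. Totik. \emph{Logarithmic potentials with external fields}. Springer, 1997.

\end{thebibliography}
\end{document}
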